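# Simultaneously Optimal External and Swap Regret for Multi-Armed Bandits with Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial $K$-armed bandits in which a comparator is a map $\phi$ that replaces every pull of arm $i$ by arm $\phi(i)$. Constant maps define external regret, and arbitrary maps define swap regret. The best known bounds over $T$ rounds, $O(\sqrt{KT})$ and $O(K\sqrt T)$, come from differently tuned algorithms. We give one efficient algorithm whose regret is $\tilde O(\sqrt{(s+1)KT})$ against every map that differs from the identity or from a constant map on $s$ arms. The bound holds for all $s$ at once, with high probability, against an adaptive adversary. We prove a matching lower bound, up to logarithmic factors, for each known $s$ and an oblivious adversary. In particular, minimax bandit swap regret is $\tilde\Theta(K\sqrt T)$ for $T\ge K^2$. The algorithm's swap regret is also $\tilde O(\sqrt{KT}+G)$, where $G$ is the amount by which it outperforms the best fixed arm. The main ingredient is a halving rule that earns negative external regret whenever the learner prepares to concentrate on a new arm.

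## 1 Introduction

In an adversarial multi-armed bandit, a learner pulls one of $K$ arms in each of $T$ rounds and sees only the loss it incurs. External regret compares its total loss with that of the best single arm, and has minimax rate $\Theta(\sqrt{KT})$ [ACFS02, AB09].

Swap regret allows a separate replacement for each arm that the learner pulled. Controlling it makes repeated play approach correlated equilibria [BM07]. Under bandit feedback, the best known upper bound is $O(K\sqrt T)$. The best known lower bound is $\Omega(\sqrt{KT\log K})$, which already holds with full information [Ito20].

A richer benchmark calls for more exploration, and exploration costs external regret. Marinov and Zimmert [MZ21] showed that this conflict is unavoidable for general nested policy classes. They also showed that it is unavoidable for switching comparators when the adversary is adaptive. The same conflict appears in the standard analysis of swap regret. Exponential weights with a prior over maps, tuned for optimal external regret, gives a swap regret bound of only $\tilde O(K^{3/2}\sqrt T)$.

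Zhang [Zha26] recently removed the conflict for switching comparators and oblivious adversaries. That algorithm searches for local improvements, records their profit as *credit*, and spends the credit on a larger learning rate. Obliviousness is essential there, because an adaptive adversary can withdraw an improvement as soon as it is found. Swap regret matters most in games, where opponents do react. This suggests the following question.

> *What is the optimal swap regret under bandit feedback, and can a learner earn enough credit from an adaptive adversary to attain it while keeping optimal external regret?*

**Contribution.** We answer both parts up to logarithmic factors. Let $s(\phi)$ be the Hamming distance from $\phi$ to the nearest identity or constant map, and let $L=\log(2T/\delta)$.

1. One polynomial-time algorithm has regret $O(L\sqrt{(s(\phi)+1)KT})$ for all $\phi$, with probability $1-\delta$, against any adaptive adversary (Theorem 3.1).
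2. For every $s$, regret $\tilde\Omega(\sqrt{(s+1)KT})$ against the maps with $s(\phi)\le s$ is unavoidable, even for oblivious losses (Theorem 3.2). This closes the polynomial gap for bandit swap regret.
3. The algorithm's swap regret exceeds $\tilde O(\sqrt{KT})$ only on runs where it beats every fixed arm by a comparable amount. This dependence is also tight. As a consequence, its swap regret is $\tilde O(\sqrt{KT})$ in any zero-sum game against an opponent with external regret $\tilde O(\sqrt{KT})$ (Corollary 3.3). With full information, the analogous bound depends only logarithmically on $K$ (Theorem 3.4).

Our credit comes from the movement of the learner's own weights. Swap regret is expensive only if the learner concentrates on many different arms over time. We arrange that each such concentration lowers a potential that bounds the regret to *every* fixed arm. The decrease holds on every sample path, so the adversary cannot withdraw it.

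### 1.1 Related Works

**Swap regret.** Blum and Mansour [BM07] obtained $\tilde O(K^{3/2}\sqrt T)$ bandit swap regret. Stoltz [Sto05] obtained $\tilde O(K\sqrt T)$ with an inefficient algorithm, and Ito [Ito20] obtained $O(K\sqrt T)$ efficiently. A high-probability version appears in [JLWY21].

Dagan et al. [DDFG24] and Peng and Rubinstein [PR24] reduced the dependence on $K$ at the price of a horizon exponential in the inverse accuracy. They also proved full-information lower bounds using trees of actions with randomly skipped subtrees. Our lower bound borrows that device and hides a new bandit problem at each leaf. Recent work treats combinatorial bandits [KPMP26] and linear swap regret over convex sets [AFFLS26].

**Adapting to the comparator.** With full information, Lu, Sun and Zhang [LSZ25] introduced the complexity measure used here and proved regret $\tilde O(\sqrt{(s(\phi)+1)T})$. Hait et al. [HLLZ25] simplified and improved this using a prior over maps, which our initial weights resemble. Those algorithms do not have to pay for exploration. To our knowledge, no earlier bandit algorithm attains even the two endpoint rates together.

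**Origins of the techniques.** Doubling a learning rate once it has been paid for comes from [Zha26]. Qian and Wei [QW26] also use negative static regret to finance exploration. We use stationary distributions as in [BM07], linear weight updates as in [CMS07], and implicit exploration as in [Neu15]. Negative regret terms triggered by record *low* probabilities appear in [ALNS17]. Our rule acts at record *highs*, much as a gambler sets aside capital in [DRS+11].

## 2 Preliminaries and Notation

**Notation.** We write $[K]=\{1,\dots,K\}$, $\Delta_K$ for the probability simplex, $e_i$ for a standard basis vector, and $x^+=\max\{x,0\}$. For $\phi:[K]\to[K]$ and $p\in\Delta_K$, let $\phi(p)=\sum_i p(i)e_{\phi(i)}$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors.

**Problem setting.** Unless stated otherwise, $T\ge K\ge2$. In round $t$, the adversary chooses $\ell_t\in[0,1]^K$ with knowledge of all earlier pulls. The learner chooses $p_t\in\Delta_K$, draws $i_t\sim p_t$, and observes $\ell_t(i_t)$. We write $\mathbb E_t$ for expectation given the past and $\ell_t$. An oblivious adversary fixes all losses before play.

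**Regret against a map.** Define
$$
\mathrm{Reg}(\phi)=\sum_{t=1}^T\big(\ell_t(i_t)-\ell_t(\phi(i_t))\big),
$$
$$
s(\phi)=\min\Big\{|\{i:\phi(i)\ne i\}|,\ \min_a|\{i:\phi(i)\ne a\}|\Big\}.
$$
Let $\mathrm{Swap}$ be the maximum of $\mathrm{Reg}(\phi)$ over all maps, and $\mathrm{Ext}$ the maximum over constant maps. The learner's *gain* is $G=(-\mathrm{Ext})^+$.

For a set of rounds $I$, the analysis uses the averaged quantities
$$
R_I(i,j)=\sum_{t\in I}p_t(i)\big(\ell_t(i)-\ell_t(j)\big),\qquad
R_I(\phi)=\sum_iR_I(i,\phi(i))=\sum_{t\in I}\langle p_t-\phi(p_t),\ell_t\rangle .
$$
We omit $I$ when $I=[T]$, and write $R_I(a)$ for the constant map with value $a$.

## 3 Algorithm: Multiplicative Weights with Paid Probability Caps

**Algorithm intuition.** Suppose arm $i$ is never played with probability above $\mu(i)$. Its replacement can then be learned at rate $\eta/\mu(i)$, while the total cost of exploration stays at $O(\eta KT)$. With $M=\sum_i\mu(i)$, this suggests
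$$
\mathrm{Swap}\lesssim \frac{M\log T}{\eta}+\eta KT .
$$
The quantity $M$ ranges from about $1$ to $K$ and plays the role that the number of switches plays in [Zha26]. The natural rate is $\eta\approx\sqrt{M/(KT)}$, but its exploration adds $\sqrt{MKT}$ to the external regret.

We therefore charge for raising a cap. Whenever $\mu(j)$ doubles, we halve every weight that recommends arm $j$. This happens only $O(\log K)$ times per arm, so any one fixed-arm comparator loses little. The decreases in the *total* weight, however, add up over all arms. The outcome is
$$
\mathrm{Ext}\lesssim\frac{\log T}{\eta}+\eta KT-\frac{M}{2\eta}.
$$
At the natural rate, with suitable constants, the last term pays for the exploration.

The algorithm keeps three kinds of variables.

- A weight $v(a,E)$ for each *rule* $(a,E)$ with $a\in E\subseteq[K]$. The rule represents the map $\psi_{a,E}$ that fixes the arms in $E$ and sends all others to $a$.
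- A *stake* $b(i,j)$ for each $i\ne j$, which represents replacing $i$ by $j$.
- A *cap* $\mu(j)$ for each arm.

Let $V$, $B$ and $M$ be the respective totals. The *demand* for arm $j$ is
$$
D(j)=x(j)+\sum_{i\ne j}b(i,j),\qquad x(j)=\frac1V\sum_{(a,E):\,j\in E}v(a,E).
$$

---

**Algorithm 1: Multiplicative weights with paid probability caps**

**Input:** $K$ and $T$. Set $\xi=1/(K^2T)$ and $\eta=1/\sqrt{KT}$, and call Reset.

**Reset:** set all $v(a,E)=K^{-|E|}$, all $b(i,j)=\xi$, and all $\mu(j)=2^{-\lceil\log_2K\rceil}$.

**For** $t=1,\dots,T$:

1. While some arm $j$ has $\mu(j)<\min\{1,D(j)\}$:
   - (a) Halve $v(a,E)$ for all rules with $j\in E$, halve $b(i,j)$ for all $i\neq j$, and double $\mu(j)$.
   - (b) If $M>16\eta^2KT$, double $\eta$ and call Reset.
2. Find $p_t\in\Delta_K$ such that
$$
\sum_{(a,E)}\frac{v(a,E)}{V}\,c_t^{a,E}+\sum_{i\ne j}b(i,j)\,c_t^{i,j}=0, \tag{1}
$$
where $c_t^{a,E}=p_t-\psi_{a,E}(p_t)$ and $c_t^{i,j}=\frac{p_t(i)}{\mu(i)}(e_i-e_j)$.
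3. Draw $i_t\sim p_t$ and set $y_t=\ell_t(i_t)/(p_t(i_t)+\eta)$. For $c\in[-1,1]^K$, define
$$
F_t(c)=\begin{cases}1+\eta\,c(i_t)\,y_t,&c(i_t)\ge0,\\ (1-\eta y_t)^{|c(i_t)|},&c(i_t)<0.\end{cases}
$$
4. Update $v(a,E)\leftarrow v(a,E)F_t(c_t^{a,E})$ and $b(i,j)\leftarrow b(i,j)F_t(c_t^{i,j})+\xi$ for all rules and pairs.

---

**Algorithm walkthrough.** An *epoch* starts at a call to Reset and lasts until the next call or the end of play. An epoch may contain no rounds.

Line 1 raises each cap until it covers the demand or equals one. Within an epoch, a cap doubles at most $\lceil\log_2K\rceil$ times. The halvings caused by one arm therefore shrink any weight or stake by a total factor of at most $2K$. Since $M\le K$, a restart requires $\eta<1/(4\sqrt T)$. Thus the loop terminates, and at all times
$$
\eta\le1/\sqrt T. \tag{2}
$$

Equation (1) is the stationarity equation of the continuous-time Markov chain with rates
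$$
Q(i,j)=\frac1V\sum_{E:\,j\in E,\ i\notin E}v(j,E)+\frac{b(i,j)}{\mu(i)}>0\qquad(i\ne j).
$$
It has a unique solution in $\Delta_K$, with all coordinates positive. Hence $\eta y_t<1$ and $F_t(c)>0$. Lemma 4.1 shows that $p_t\le\mu$, so all vectors passed to $F_t$ lie in $[-1,1]^K$. Bernoulli's inequality gives
$$
F_t(c)\le1+\eta\,c(i_t)\,y_t. \tag{3}
$$
The power in the second case of $F_t$ makes the rule weights factorize, which gives a polynomial-time implementation (Appendix A.2).

**Theorem 3.1.** *Fix an adaptive adversary and $\delta\in(0,1)$, and let $L=\log(2T/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathrm{Reg}(\phi)\le O\big(L\sqrt{(s(\phi)+1)KT}\big)\quad\text{for all }\phi:[K]\to[K], \tag{4}
$$
*and*
$$
\mathrm{Swap}+644L\cdot\mathrm{Ext}\le O\big(L^2\sqrt{KT}\big). \tag{5}
$$
*In particular, $\mathrm{Ext}\le\tilde O(\sqrt{KT})$ and $\mathrm{Swap}\le\tilde O(\min\{K\sqrt T,\ \sqrt{KT}+G\})$.*

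The algorithm does not use $\delta$, so integrating the tails gives the corresponding bounds in expectation. The next theorem shows that the dependence on $s$ and on $G$ is optimal up to logarithmic factors.

**Theorem 3.2.** *Let $0\le s\le K-1$ and $T\ge(s+1)K$. There is a distribution over oblivious loss tables under which every algorithm satisfies*
$$
\mathbb E\Big[\max_{\phi:\,s(\phi)\le s}\mathrm{Reg}(\phi)\Big]\ge\Omega\Big(\frac{\sqrt{(s+1)KT}}{\log^4(s+2)}\Big)
\qquad\text{and}\qquad
\mathbb E[G]\le O\big(\sqrt{(s+1)KT}\big).
$$
*In particular, minimax swap regret is $\Omega(K\sqrt T/\log^4K)$ for $T\ge K^2$.*

Inequality (5) beats this worst-case rate whenever the learner's gain is small.

**Corollary 3.3.** *Suppose Algorithm 1 plays a repeated two-player zero-sum game with losses in $[0,1]$, against an opponent whose realized external regret is $\mathrm{Ext}'$. With probability at least $1-\delta$,*
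$$
\mathrm{Swap}\le O(L^2\sqrt{KT})+644L\cdot\mathrm{Ext}'.
$$

*Proof.* Let $A$ be the loss matrix, and let $\bar p,\bar q$ be the players' empirical action distributions. Then
$$
\mathrm{Ext}+\mathrm{Ext}'=T\big(\max_j\bar p^\top Ae_j-\min_ie_i^\top A\bar q\big)\ge0 .
$$
Substitute $-\mathrm{Ext}\le\mathrm{Ext}'$ in (5). ∎

With full information, no algorithm can guarantee $\max_\phi R(\phi)\le\mathrm{polylog}(KT)\sqrt T$ [DDFG24, PR24]. Our method shows that the only obstruction is runs on which the learner outperforms every fixed action.

**Theorem 3.4.** *Suppose all of $\ell_t$ is observed after round $t$. Let $K\ge2$ be arbitrary, $\lambda=\log(2KT)$ and $T\ge4\lambda$. A deterministic choice of $p_1,\dots,p_T$ guarantees, for all losses, maps $\phi$ and arms $a$,*
$$
R(\phi)+12\lambda R(a)\le73\lambda^{3/2}\sqrt T .
$$

**Proof overview.** We first show that the caps are respected and that $\log V+B+M/2$ stays bounded on every sample path. A concentration bound then relates each weight and stake to its regret. Together these give two bounds per epoch. The regret to a rule contains the term $-M/(2\eta)$, and the regret from replacing arm $i$ is $O(L\mu(i)/\eta+\eta T)$. The restart threshold makes the negative term of one epoch cover the exploration of the next. Section 5 proves Theorem 3.2, and Appendix A.3 proves Theorem 3.4.

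## 4 Proof of Theorem 3.1

Let $\eta_t$ and $\mu_t$ be the rate and caps in force when $i_t$ is drawn. We use $L\ge1$ and $K\le T$ throughout.

**Step 1: establish two deterministic invariants.**

**Lemma 4.1.** *In every round, $p_t(j)\le\mu_t(j)$ for all $j$.*

*Proof.* Suppose $\theta=\max_ip_t(i)/\mu_t(i)>1$, with the maximum attained at $j$. Then $\mu_t(j)<1$, so Line 1 ensures $D(j)\le\mu_t(j)$. The image of $\psi_{a,E}$ is $E$, so coordinate $j$ of $\psi_{a,E}(p_t)$ is at most $\mathbb I\{j\in E\}$. Take coordinate $j$ of (1) and drop the terms of the stakes $b(j,\cdot)$, which only reduce the right-hand side below. This gives
$$
p_t(j)\le x(j)+\sum_{i\ne j}b(i,j)\frac{p_t(i)}{\mu_t(i)}<\theta D(j)\le\theta\mu_t(j)=p_t(j).
$$
The strict inequality uses $x(j)>0$ and $\theta>1$. This is a contradiction. ∎

**Lemma 4.2.** *At every moment of every epoch, including just before a restart, $\log V+B+M/2\le3$.*

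*Proof.* After Reset, $V=(1+1/K)^{K-1}\le e$, $B\le1/T$ and $M\le1$. The potential is therefore at most $2$.

An execution of Line 1(a) for arm $j$ changes it by
$$
\log\Big(1-\frac{x(j)}2\Big)-\frac12\sum_{i\ne j}b(i,j)+\frac{\mu(j)}2\le\frac{\mu(j)-D(j)}2<0,
$$
where all values are taken before the step.

By (3) and $\log(1+z)\le z$, Line 4 increases it by at most
$$
\eta y_t\Big(\sum_{(a,E)}\frac{v(a,E)}Vc_t^{a,E}(i_t)+\sum_{i\ne j}b(i,j)c_t^{i,j}(i_t)\Big)+K^2\xi .
$$
The bracket vanishes by (1), and $K^2\xi=1/T$. An epoch has at most $T$ rounds. ∎

**Step 2: relate the weights to the regret.** The following lemma is proved in Appendix A.1.

**Lemma 4.3.** *With probability at least $1-\delta$, the following hold simultaneously. For every interval of rounds $J$ inside an epoch with rate $\eta$, every rule $(a,E)$ and every pair $i\ne j$,*
$$
\eta R_J(\psi_{a,E})\le\sum_{t\in J}\log F_t(c_t^{a,E})+2\eta^2K|J|+4|E|L, \tag{6}
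$$
$$
\sum_{t\in J}\frac{\eta}{\mu_t(i)}\Big(p_t(i)\big(\ell_t(i)-\ell_t(j)\big)-2\eta\Big)\le\sum_{t\in J}\log F_t(c_t^{i,j})+4L. \tag{7}
$$
*For every map $\phi$,*
$$
\mathrm{Reg}(\phi)\le R(\phi)+\sqrt{2KTL}. \tag{8}
$$

The rest of the proof is deterministic on this event.

**Step 3: derive two guarantees within an epoch.** The first guarantee identifies the credit.

**Lemma 4.4.** *Consider any moment in an epoch with rate $\eta$, and let $I$ be the rounds of that epoch completed so far. For every rule,*
$$
\eta R_I(\psi_{a,E})+B+\frac M2\le9|E|L+2\eta^2KT. \tag{9}
$$
*Moreover, $B\le12TL$.*

*Proof.* The rule starts with weight $K^{-|E|}$, and only arms in $E$ cause it to be halved. Hence
$$
V\ge v(a,E)\ge(2K^2)^{-|E|}\prod_{t\in I}F_t(c_t^{a,E}).
$$
Since $\log(2K^2)\le2L$, inequality (6) gives
$$
\eta R_I(\psi_{a,E})\le\log V+6|E|L+2\eta^2KT .
$$
Lemma 4.2 now yields (9). For the last claim, take $|E|=1$ and use $R_I\ge-T$ and (2). This gives $B\le9L+2K+\sqrt T\le12TL$. ∎

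The second guarantee shows that an arm with a small cap is cheap to protect against replacement.

**Lemma 4.5.** *Let $I$ be a nonempty epoch with rate $\eta$, and let $\bar\mu$ be the caps in its last round. For all $i,j$,*
$$
R_I(i,j)\le\frac{20L\bar\mu(i)}\eta+2\eta|I|.
$$

*Proof.* The case $i=j$ is trivial. Let $J\subseteq I$ be a maximal interval on which $\mu_t(i)$ has a constant value $m$. The stake $b(i,j)$ is at least $\xi$ just after the last update or Reset preceding the first pull in $J$. After the last update in $J$, it satisfies
$$
\frac\xi{2K}\prod_{t\in J}F_t(c_t^{i,j})\le b(i,j)\le12TL .
$$
Thus $\sum_{t\in J}\log F_t(c_t^{i,j})\le\log(24K^3T^2L)\le6L$. By (7),
$$
R_J(i,j)\le\frac{10Lm}{\eta}+2\eta|J| .
$$
The values $m$ are distinct powers of two, at most $\bar\mu(i)$, so they sum to at most $2\bar\mu(i)$. ∎

**Step 4: sum over the epochs.** Let $I_1,\dots,I_N$ be the epochs, and put $\beta_k=2^{k-1}\sqrt{KT}$. Epoch $k$ has rate $\eta=\beta_k/(KT)$.

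Whenever an arm is pulled, each cap is at most one and $M\le16\eta^2KT$. For any $A\subseteq[K]$ and any $\phi$, Lemma 4.5 therefore gives
$$
\sum_{i\in A}R_{I_k}(i,\phi(i))\le20L\min\Big\{\frac{|A|KT}{\beta_k},16\beta_k\Big\}+\frac{2\beta_k|A||I_k|}{KT}. \tag{10}
$$
In particular,
$$
R_{I_k}(\phi)\le322L\beta_k. \tag{11}
$$
Every epoch $k<N$ ends with $M>16\eta^2KT$. Applying (9) at the end of each epoch gives
$$
R_{I_k}(\psi_{a,E})\le\frac{9|E|LKT}{\beta_k}+\begin{cases}-6\beta_k,&k<N,\\ 2\beta_N,&k=N.\end{cases} \tag{12}
$$

*Maps near the identity.* Sum (10) over $k$. The minima form two geometric series that meet at $4\sqrt{|A|KT}$. By (2), the last terms total at most $2|A|\sqrt T\le2\sqrt{|A|KT}$. Hence
$$
\sum_{i\in A}R(i,\phi(i))\le O\big(L\sqrt{|A|KT}\big). \tag{13}
$$
For $A=\{i:\phi(i)\ne i\}$, the left side is $R(\phi)$.

*Maps near a constant.* Fix $a$, and let $A=\{i:\phi(i)\ne a\}$ and $E=A\cup\{a\}$. Then
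$$
R(\phi)=R(\psi_{a,E})+\sum_{i\in A}R(i,\phi(i)),
$$
and (13) bounds the sum. To bound $R(\psi_{a,E})$, put $\beta_*=\sqrt{|E|KT}\ge\beta_1$.

By (11), the epochs with $\beta_k\le\beta_*$ contribute at most $644L\beta_*$. Apply (12) to the other epochs, if there are any. The first terms total at most $18L\beta_*$, and the only other positive term is $2\beta_N=4\beta_{N-1}$. If $\beta_{N-1}>\beta_*$, it is cancelled by $-6\beta_{N-1}$. Otherwise it is at most $4\beta_*$.

Thus $R(\phi)\le O(L\sqrt{(|A|+1)KT})$. Together with the previous case and (8), this proves (4).

*Swap regret and gain.* Sum (12) over all epochs with $E=\{a\}$. The terms to the right of the brace total $2\beta_1$ if $N=1$, and at most $-\beta_N$ if $N\ge2$. In both cases,
$$
R(a)\le18L\sqrt{KT}+3\beta_1-\beta_N\le21L\sqrt{KT}-\beta_N .
$$
Summing (11) gives $R(\phi)\le644L\beta_N$ for every $\phi$. Therefore
$$
R(\phi)+644L\,R(a)\le O(L^2\sqrt{KT}).
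$$
Apply (8) to both maps and maximize over $\phi$ and $a$ to obtain (5). ∎

## 5 Proof of Theorem 3.2

For $s<256$, we use [ACFS02, Theorem 5.1]. Its distribution has independent Bernoulli losses with one uniformly chosen better arm, and forces expected external regret at least $\sqrt{KT}/20$ when $T\ge K$. The better arm has the smallest conditional mean in every round, so $\mathbb E[G]\le\sqrt T$. From now on, $s\ge256$.

**Step 1: construct the losses.** Set
$$
h=\lfloor\log_2s\rfloor-2,\quad n=\lfloor T/2^h\rfloor,\quad T'=2^hn,\quad
\alpha=\frac{\sqrt{K/n}}{32(h+2)^2},\quad\gamma=(h+2)\alpha .
$$
Then $n\ge K$, $T'\ge T/2$ and $s/8<2^h\le s/4$.

Identify $2^{h+1}-1\le s/2$ arms with the nodes of a complete binary tree of depth $h$, whose root has depth zero. The other $K'\ge K/2$ arms are *decoys*. Give the leaves consecutive blocks of $n$ rounds, from left to right. Let $J_u$ be the union of the blocks in the subtree of $u$. Write $u0$ and $u1$ for the left and right children of $u$.

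Make the following independent choices before play.

- Each internal node $u$ is *cut* with probability $1/(2h)$.
- Each leaf $w$ receives a uniformly random decoy $z_w$.

A round is *blank* if it comes after $T'$ or lies in $J_{u1}$ for some cut node $u$. In a blank round, all losses equal $1/2$. The other rounds are *live*. By a union bound, the expected number of live rounds is at least $T'/2$.

In a live round $t$ in the block of leaf $w$, the losses are as follows.

- A node $u$ is *expired* if $J_u$ ended before $t$. Its loss is $1$.
- Any other node $u$ has loss $\frac12-\alpha(1+\mathrm{depth}(u\wedge w))$, where $u\wedge w$ is the lowest common ancestor.
- Decoys have independent Bernoulli losses with mean $\frac12$, except that $z_w$ has mean $\frac12-\gamma$.

**Step 2: classify the pulls.** A pull in a live round of leaf $w$ has exactly one of six types.

1. An expired node.
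2. An unexpired node $u\ne w$, where $w$ lies in the left subtree of $r=u\wedge w$. Then $u=r$ or $u$ lies in the right subtree of $r$.
3. An unexpired node $u\ne w$, where $w$ lies in the right subtree of $r=u\wedge w$. Then $u=r$.
4. The leaf $w$.
5. A decoy other than $z_w$.
6. The decoy $z_w$.

Let $N_q$ be the expected number of pulls of type $q$, so that $\sum_qN_q\ge T'/2$. Let $\rho\ge0$ be the expected maximum regret in the theorem.

We bound $N_1,\dots,N_5$ using five maps. Each map either fixes all decoys or sends them all to the root, so it has $s(\phi)\le s$. Each depends only on the cuts and the choices $z_w$, so its expected regret can be computed from mean losses.

*Type 1.* Send every node to the root. This saves at least $1/2$ on a pull of type 1 and costs at most $h\alpha$ on any other pull. Since $\alpha\le1/2$,
$$
N_1\le2\rho+2h\alpha T'\le\rho/\alpha+2h\alpha T'.
$$

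*Type 2.* For a node $u$, let $r(u)$ be the highest cut node $r$ such that $u=r$ or $u$ lies in the right subtree of $r$. Send $u$ to the left child of $r(u)$, and fix $u$ if there is no such node.

Write $r=r(u)$. The arms $u$ and $r0$ have equal losses before $J_r$, because they have the same common ancestor with the current leaf. They also have equal losses during $J_{r1}$, which is blank, and after $J_r$, when both have expired. In live rounds of $J_{r0}$, the map saves $\alpha$. Thus it never increases the loss.

Consider a pull of type 2 with $r=u\wedge w$. If $r$ is cut, then $r(u)=r$, because a higher candidate would make the round blank. Whether $r$ is cut is independent of the losses, liveness and pulls through the end of $J_{r0}$. The expected saving is therefore at least $\alpha N_2/(2h)$, so
$$
N_2\le2h\rho/\alpha .
$$

*Type 3.* Send each internal node $u$ to $u1$. Their losses differ only in live rounds of $J_{u1}$, where $u1$ is better by $\alpha$. Hence $N_3\le\rho/\alpha$.

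*Type 4.* Send each leaf $w$ to $z_w$. This saves $\alpha$ on pulls of type 4, costs at most $h\alpha$ on pulls of type 2, and costs nothing on the others. Hence
$$
N_4\le\rho/\alpha+hN_2\le(1+2h^2)\rho/\alpha .
$$

*Type 5.* Send all decoys to the root and fix all nodes. This saves $\alpha$ on type 5 and costs $(h+1)\alpha$ on type 6. Hence $N_5\le\rho/\alpha+(h+1)N_6$.

Adding these bounds gives
$$
\frac{T'}2\le\frac{2(h+2)^2\rho}\alpha+2h\alpha T'+(h+2)N_6. \tag{14}
$$

**Step 3: show that the better decoys stay hidden.** Condition on the cuts, fix a leaf $w$ with a live block, and condition on the decoys assigned to the other leaves. Let $P_j$ be the law of the interaction through this block when $z_w=j$. Let $P_0$ be the law when all decoys have mean $1/2$ in this block. Let $n_j$ count the pulls of $j$ in the block.

Since $\gamma\le1/4$, the chain rule for relative entropy gives
$$
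\mathrm{KL}(P_0\|P_j)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_{P_0}[n_j]\le4\gamma^2\,\mathbb E_{P_0}[n_j].
$$
By Pinsker's inequality,
$$
\mathbb E_{P_j}[n_j]\le\mathbb E_{P_0}[n_j]+n\gamma\sqrt{2\,\mathbb E_{P_0}[n_j]} .
$$
Average over the $K'\ge K/2$ decoys, using $\sum_jn_j\le n$ and Jensen's inequality. Summing over the blocks then yields
$$
(h+2)N_6\le(h+2)T'\Big(\frac2K+2\gamma\sqrt{\frac nK}\Big)\le T'\Big(\frac{2\log_2K}K+\frac1{16}\Big)\le\frac{T'}8,
$$
where the last step uses $K\ge256$. Also $2h\alpha\le1/8$. Inequality (14) now gives
$$
\rho\ge\frac{\alpha T'}{8(h+2)^2}=\frac{\sqrt{2^hKT'}}{256(h+2)^4}\ge\frac{\sqrt{sKT}}{1024\log_2^4s}.
$$

Finally, no arm's conditional mean loss is below the root's by more than $\gamma$. The learner's advantage over the root is thus at most $\gamma T'$ plus a martingale of variance at most $T$. Therefore $\mathbb E[G]\le\gamma T'+\sqrt T=O(\sqrt{sKT})$. ∎

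## 6 Conclusion

Bandit feedback raises minimax swap regret to $\tilde\Theta(K\sqrt T)$. One efficient algorithm attains this rate, the optimal external regret, and all the intermediate rates, up to logarithmic factors and against an adaptive adversary. The changes in play that make swap regret expensive also produce the credit needed to control it.

Our upper and lower bounds still differ by logarithmic factors, and we do not know whether the coefficient $O(L)$ in (5) can be made constant. It also remains open whether, against an oblivious adversary, these guarantees can be combined with optimal switching regret for every number of switches.

## Appendix A: Omitted Details

### A.1 Proof of Lemma 4.3

Fix a round and a vector $c\in[-1,1]^K$ determined before the draw. Drop the index $t$, and suppose arm $j$ is drawn.

If $c(j)<0$, Bernoulli's inequality gives
$$
\frac1{F(c)}-1=\Big(1+\frac{\eta y}{1-\eta y}\Big)^{|c(j)|}-1\le\frac{|c(j)|\,\eta\ell(j)}{p(j)+\eta-\eta\ell(j)}\le-\frac{\eta c(j)\ell(j)}{p(j)} .
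$$
If $c(j)\ge0$, then
$$
\frac1{F(c)}-1=-\frac{\eta c(j)\ell(j)}{p(j)+\eta+\eta c(j)\ell(j)}\le-\frac{\eta c(j)\ell(j)}{p(j)+2\eta}\le-\frac{\eta c(j)\ell(j)}{p(j)}+\frac{2\eta^2c(j)}{p(j)^2}.
$$
Averaging over $j\sim p$ and using $1+z\le e^z$ shows that $\mathbb E_t[e^{X_t}]\le1$, where
$$
X_t=\eta_t\langle c_t,\ell_t\rangle-2\eta_t^2\sum_j\frac{c_t(j)^+}{p_t(j)}-\log F_t(c_t).
$$
For any deterministic interval $J$, Markov's inequality then gives $\sum_{t\in J}X_t\le\log(1/\delta')$ with probability at least $1-\delta'$. Apply this to all of the at most $T^2$ intervals and to the following sequences.

- For a rule, take $c_t=c_t^{a,E}$ and $\delta'=\delta K^{-|E|}/(4eT^2)$. Here $\sum_jc_t(j)^+/p_t(j)\le K$ and $\log(1/\delta')\le4|E|L$.
- For a pair, take $c_t=c_t^{i,j}$ and $\delta'=\delta/(4K^2T^2)$. Here the same sum equals $1/\mu_t(i)$, and $\log(1/\delta')\le4L$.

Since $\sum_{(a,E)}K^{-|E|}\le e$, the total failure probability is at most $\delta/2$. The bounds hold for all intervals at once, so they hold for the random intervals inside epochs. On those intervals $\eta_t$ is constant, which gives (6) and (7).

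For a fixed map, $\mathrm{Reg}(\phi)-R(\phi)$ is a sum of martingale differences, each with conditional range of length at most $2$. By the Azuma–Hoeffding inequality, it exceeds $\sqrt{2KTL}$ with probability at most $e^{-KL}$. Since $K^Ke^{-KL}\le\delta/2$, a union bound gives (8). ∎

### A.2 Efficient implementation

We have $c_t^{a,E}=\sum_{i\notin E}p_t(i)(e_i-e_a)$. Checking the cases $i_t\notin E$, $i_t=a$ and $i_t\in E\setminus\{a\}$ gives
$$
F_t(c_t^{a,E})=\prod_{i\notin E}F_t\big(p_t(i)(e_i-e_a)\big).
$$
Let $g(i,a)$ be the product of $F_t(p_t(i)(e_i-e_a))$ over the completed rounds of the current epoch. Let $\kappa(j)$ start at $1/K$ and be halved whenever $\mu(j)$ doubles. Then
$$
v(a,E)=\prod_{j\in E}\kappa(j)\prod_{i\notin E}g(i,a),\qquad
V=\sum_a\kappa(a)\prod_{i\ne a}\big(\kappa(i)+g(i,a)\big).
$$
Under the normalized weights, conditionally on $a$, each $i\ne a$ belongs to $E$ independently with probability $\kappa(i)/(\kappa(i)+g(i,a))$. All demands and rates $Q(i,j)$ can therefore be computed with $O(K^2)$ arithmetic operations. Solving (1) takes $O(K^3)$ operations. Line 1(a) is executed $O(K\log^2K)$ times over the whole run.

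### A.3 Proof of Theorem 3.4

Run Algorithm 1 without Line 1(b), with the fixed rate $\eta=\sqrt{\lambda/T}\le1/2$ and with $F_t(c)=1+\eta\langle c,\ell_t\rangle$. Lemma 4.1 is unchanged. Lemma 4.2 also holds, because the first-order change of the potential is the inner product of the left side of (1) with $\eta\ell_t$. Neither lemma uses $K\le T$.

Every vector used satisfies $|\langle c,\ell_t\rangle|\le1$. We may therefore replace Lemma 4.3 by the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

For any prefix $I$, we have $V\ge(2K^2)^{-1}\prod_{t\in I}F_t(c_t^{a,\{a\}})$. Lemma 4.2 gives
$$
\eta R_I(a)+B+\frac M2\le3+\log(2K^2)+\eta^2T\le6\lambda. \tag{15}
$$
In particular, $B\le6\lambda+\eta T\le2T$.

Let $J$ be a maximal interval on which $\mu_t(i)=m$. The lower bound on the stake from Lemma 4.5 gives
$$
\sum_{t\in J}\log F_t(c_t^{i,j})\le\log(4K^3T^2)\le3\lambda .
$$
Also $\langle c_t^{i,j},\ell_t\rangle^2\le p_t(i)/m$ by Lemma 4.1. Hence
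$$
R_J(i,j)\le\frac{3\lambda m}\eta+\eta\sum_{t\in J}p_t(i).
$$
Summing over these intervals and over $i$ gives $R(\phi)\le6\lambda M/\eta+\eta T$, where $M$ is the final total of the caps. By (15), $M/\eta\le12\lambda/\eta-2R(a)$. Therefore
$$
R(\phi)+12\lambda R(a)\le\frac{72\lambda^2}\eta+\eta T\le73\lambda^{3/2}\sqrt T. \qquad ∎
$$

## References

- [AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- [AFFLS26] I. Anagnostides, G. Farina, M. Fishelson, H. Luo and J. Schneider. Swap regret minimization through response-based approachability. arXiv:2602.06264, 2026.
- [ALNS17] A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- [BM07] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 2007.
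- [CMS07] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
- [DRS+11] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.
- [HLLZ25] S. Hait, P. Li, H. Luo and M. Zhang. Comparator-adaptive Φ-regret: Improved bounds, simpler algorithms, and applications to games. *NeurIPS*, 2025.
- [Ito20] S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- [JLWY21] C. Jin, Q. Liu, Y. Wang and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
- [KPMP26] A. Kontogiannis, V. Pollatos, P. Mertikopoulos and I. Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087, 2026.
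- [LSZ25] Z. Lu, Y. J. Sun and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. *COLT*, 2025.
- [MZ21] T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- [Neu15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- [PR24] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- [QW26] J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- [Sto05] G. Stoltz. *Incomplete Information and Internal Regret in Prediction of Individual Sequences.* PhD thesis, Université Paris-Sud, 2005.
- [Zha26] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
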